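\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[total={6.45in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\Lot}{\mathsf{Lot}}
\newcommand{\Start}{\mathsf{Start}}

\title{\Large\textbf{The Horizon Cost of Advantage Learning\\ in Offline Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advantage learning models the contrast between actions and leaves the Q-function unspecified. We determine what this costs in offline reinforcement learning with effective horizon $H=1/(1-\gamma)$. The design is a favourable one: propensity scores are known and at least $1/k$, trajectories may have any length, and every transition law is at most $\kappa$ times the state distribution of the data. In this setting, a correct finite model for the optimal Q-function gives polynomial sample complexity. We prove that with a correct finite model for the optimal contrast, the minimax number of observations for regret $\varepsilon\le1$ is
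\[
\varepsilon^{-2}\,k^{\{1/2+o(1)\}H\log(H\log\kappa)},\qquad H^5\le\kappa\le e^H,
\]
up to logarithmic factors. The lower bound needs only two actions and two candidate contrasts. The upper bound is attained by a new estimator with history-dependent instruments. With $m$-step importance weights, its bias decays as $\gamma^{2m}$ instead of $\gamma^m$ and vanishes beyond a finite $m$. At constant accuracy and polynomial $\kappa$, a contrast model therefore reduces the cost of policy search to its square root, and no further.
\end{abstract}

\section{Introduction}
Reinforcement learning \citep[RL,][]{sutton} studies how to choose actions whose consequences unfold over time. In mobile health and similar fields, the policy must be learned from a study that has already ended, and the analyst must decide which part of the system to model. The literature on dynamic treatment regimes offers three answers. Q-learning models the optimal Q-function. Advantage learning, or A-learning, models only its contrasts between actions \citep{murphy,robins}. Policy search models only the optimal decision rule \citep[e.g.,][]{zhang}. A-learning is attractive because the effect of a treatment is often much simpler than the prognosis of a patient. In a randomized study with a few stages, it needs no correct model for the prognosis at all \citep[see][]{schulte}.

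Our starting point is the work of \citet{shi}, who brought A-learning to infinite horizons. They showed that the optimal contrast can be estimated at a faster rate than an initial Q-estimator, and that the resulting policy improves accordingly. Their guarantee treats the discount factor as fixed. It also requires consistent estimators of the Q-function and of a state density ratio \citep{liu}, which are both as complex as the full system. They point out that A-learning may pay for its smaller bias with a larger variance. This leaves a basic question open. \emph{If the propensity score is known and the contrast model is correct, how much data does an infinite-horizon problem require?}

Several lines of work come close to this question. \citet{lewis} and \citet{cao} develop orthogonal estimators of dynamic effects and contrasts in finite horizons. The latter paper also places contrast-preserving representations strictly between those that preserve the Q-function and those that preserve the optimal action. \citet{pan} estimate advantages directly from returns. On the negative side, \citet{foster} and \citet{jia} show that a correct value model does not suffice for offline RL under concentrability, that is, when the data cover the state distributions reachable from the initial law. Their lower bounds do not separate Q- from A-learning, since the Q-model itself fails there. Under the stronger coverage condition used here, \citet{xie} prove that a correct Q-model does suffice. Learning from a policy model with interactive access is studied by \citet{kls} and \citet{li}. To our knowledge, it was not known whether a contrast model is as useful as a Q-model under the coverage condition of \citet{xie}.

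We make two contributions. Methodologically, we construct an A-learning procedure that estimates neither a Q-function nor a state density ratio. It uses importance weights over $m$ steps, together with instruments that are products along the observed history. Ordinary truncated importance sampling has a bias proportional to $\gamma^m$. The bias of our procedure is at most of order $\gamma^{2m}H\log\kappa$, and it is zero once this quantity falls below an absolute constant (Theorem \ref{thm:bias}).

Theoretically, we show that the sample size this procedure requires (Theorem \ref{thm:upper}) is essentially optimal (Theorem \ref{thm:lower}). For a fixed accuracy, a fixed number of candidates and $\kappa=H^5$, the three approaches compare as follows (Corollary \ref{cor}).
\begin{center}
\begin{tabular}{ll}
\hline
Correctly modelled object & Minimax number of observations\\
\hline
optimal Q-function & polynomial in $H$ and $k$ \citep{xie}\\
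optimal contrast & $k^{\{1/2+o(1)\}H\log H}$\\
optimal policy & $k^{\{1+o(1)\}H\log H}$\\
\hline
\end{tabular}
\end{center}
The baseline part of the Q-function plays no role in choosing an action. Yet leaving it unspecified can raise the cost of learning from polynomial to superexponential, even when every action in the study was assigned by a fair coin.

Section \ref{sec:prelim} sets up the problem, and Section \ref{sec:QA} explains why the contrast is hard to learn. The procedure is given in Section \ref{sec:alg} and the main results in Section \ref{sec:theory}. Section \ref{sec:disc} discusses their scope. All proofs are in Appendix \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem formulation}
Consider a Markov decision process (MDP) with states $S_t\in\mathbb S$, actions $A_t$ in a finite set, rewards $R_t\in[0,1]$ and transition law $q(\cdot\,;a,s)$. Given the past, the law of $(R_t,S_{t+1})$ depends only on $(A_t,S_t)$. We take $\mathbb S$ finite but of unrestricted size. Our upper bounds do not use finiteness. Throughout, $H=1/(1-\gamma)\ge2$, $k\ge2$ and $\kappa\ge2$.

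The data are $N$ independent trajectories of $T$ transitions each. We impose the following conditions.

\smallskip
\noindent(A1) Actions follow a known stationary policy $b$ with $b(a|s)\ge1/k$. The initial state is drawn from a law $\mu$ that is stationary under $b$.

\smallskip
\noindent(A2) $q(\cdot\,;a,s)\le\kappa\mu(\cdot)$ for all $(a,s)$.

\smallskip
Condition (A2) is the coverage condition of \citet{xie}, often called pushforward concentrability. With continuous states it holds if transition densities are bounded above and the stationary density is bounded below.

Let $\mathcal N$ be the set of probability laws $\nu\le\kappa\mu$. Under any policy and from any initial state, $S_t$ has a law in $\mathcal N$ for every $t\ge1$. Whenever $S_t$ has a law in $\mathcal N$, the law of $(A_t,S_t)$ is at most $k\kappa$ times that of $(A_0,S_0)$ in the data.

We write $\E^\pi_\nu$ for the expectation under policy $\pi$ and initial law $\nu$, and $\E=\E^b_\mu$. The history up to and including $S_t$ is $\mathcal H_t$. The value of $\pi$ is $V^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^tR_t$, and its regret is
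\[
\Reg(\pi)=\E\{V^\opt(S_0)-V^\pi(S_0)\}.
\]

\subsection{A-learning}
Let $Q^\opt$ be the optimal Q-function. For a reference action $a_0$, the optimal contrast is $\tau^\opt(a,s)=Q^\opt(a,s)-Q^\opt(a_0,s)$. A candidate contrast $f$ determines a greedy policy $\pi_f$ and a function
\[
\Delta_f(a,s)=\max_{a'}f(a',s)-f(a,s).
\]
For the true contrast, this function is $\Delta_\opt=V^\opt-Q^\opt\in[0,H]$. Define the corrected return
\[
Y^f_t=\sum_{j\ge t}\gamma^{j-t}\{R_j+\Delta_f(A_j,S_j)\},
\]
and write $Y_t^\opt$ when $f=\tau^\opt$. By the Bellman equation, $R_t+\Delta_\opt(A_t,S_t)+\gamma V^\opt(S_{t+1})$ has mean $V^\opt(S_t)$ given $(\mathcal H_t,A_t)$. Telescoping gives, for every possibly nonstationary policy $\pi$,
\begin{equation}\label{eq:murphy}
\E^\pi(Y^\opt_t|\mathcal H_t,A_t)=V^\opt(S_t),\qquad
V^\opt(s)-V^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^t\Delta_\opt(A_t,S_t).
\end{equation}
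These are the discounted versions of the identities of \citet{murphy} and \citet{robins}. Our only modelling assumption is the following.

\smallskip
\noindent(A3) A known list $\mathcal F$ of $M\ge2$ functions contains $\tau^\opt$.

\smallskip
Candidates with $\sup\Delta_f>H$ cannot be correct and are discarded. Hence $0\le Y^f_t\le2H^2$.

\section{Q- versus A-learning}\label{sec:QA}
\subsection{Minimax sample size}
Fix $(H,k,\kappa,M)$ and $0<\varepsilon\le H$. The analyst is given the state and action spaces, $b$ and $\mathcal F$. Let $n_\tau(\varepsilon)$ be the smallest product $NT$ for which some procedure returns a stationary policy $\widehat\pi$ with
\[
\Pr\{\Reg(\widehat\pi)\le\varepsilon\}\ge2/3
\]
in every problem that satisfies (A1)--(A3). Define $n_Q(\varepsilon)$ in the same way when the list contains $Q^\opt$, and $n_\pi(\varepsilon)$ when it is a list of stationary policies that contains an optimal one. A Q-function determines a contrast and a contrast determines a policy, so $n_Q\le n_\tau\le n_\pi$.

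\subsection{The challenge}
A candidate Q-function can be checked on single transitions, and the contraction of the Bellman operator turns a small residual into a small error. A candidate contrast does not specify the value of the next state. One can replace that value by the corrected return, as in g-estimation. The correction, however, is computed from the candidate under test, so a wrong candidate may confirm itself. The next example illustrates this. It is not used in the proofs.

\begin{example}[Two signs]\label{ex}
Let $\gamma^m=1/2$ and $\theta\in\{-1,1\}$, and allow signed rewards. A state consists of an age $j\le m$, which increases at each step, and a stack of one or two signs. The top sign is visible. The lower sign is encoded in covariates that the analyst cannot interpret.

For $j<m$, action $1$ keeps the stack. Action $0$ costs one unit and removes the top sign, and an empty stack is replaced by a uniformly random state. At age $m$, under either action, the lower sign (if any) is paid out as a reward, multiplied by $\theta$. The top sign is then duplicated to form a stack of age $1$.

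The optimal value is $\theta\gamma^{m-j}$ times the sum of the signs. For $j<m$ the contrast is $1+\theta\gamma^{m-j}\times(\text{top sign})$, which involves only visible quantities. A payout from a randomly drawn stack is a fair sign under both values of $\theta$. Information about $\theta$ arrives only when a duplicated stack survives $m-1\approx H\log2$ consecutive randomizations.
\end{example}

In this example one visible unit is converted into two, which offsets $H\log2$ steps of discounting. The minimax problem amounts to finding the largest conversion factor that (A2) allows. For small $\varepsilon$, we show that it is about $\sqrt{H\log\kappa}$.

\section{A-learning without nuisance models}\label{sec:alg}
\subsection{A thought experiment}
This subsection is heuristic. For a wrong candidate $f$, let $z=\Delta_f-\Delta_\opt$ and $z_t=z(A_t,S_t)$. The implied error in the optimal value is $W(s)=\E^b_s\sum_t\gamma^tz_t$. Let $\Omega$ denote its size.

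There is a policy under which $z$ has mean zero in every state. Importance weighting towards this policy for $m$ steps reduces the value error to $\gamma^m\Omega$. A candidate that passes the resulting test must therefore have $|z|\lesssim\gamma^m\Omega$. Since $\Omega\le H\sup|z|$, we obtain a contradiction when $m$ is somewhat larger than $H\log H$.

Instruments that depend on the past reveal more. They force $z_t$ to be unpredictable from $z_0,\ldots,z_{t-1}$, apart from a telescoping term. Its discounted sum then behaves like a martingale, with scale $\sqrt H\sup|z|$. Multiplying the initial density by at most $\kappa$ moves the mean of such a sum by $O(\sqrt{\log\kappa})$ times this scale. This suggests $\Omega\lesssim\sqrt{H\log\kappa}\,\gamma^m\Omega$, so that $m\approx(H/2)\log(H\log\kappa)$ should be enough.

\subsection{The complete algorithm}
The inputs are an accuracy $\varepsilon$ and an integer $m$. Set
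\[
J=\lceil H\rceil,\qquad\lambda=64\gamma^m\log(2\kappa),\qquad
\mathcal C=\{2^i\varepsilon:0\le i\le\lceil\log_2(H^2/\varepsilon)\rceil\}.
\]
We require $\lambda\le1/12$ and $T\ge m+J$. As in the tournament of \citet{xie}, each candidate is tested with statistics built from pairs of candidates.

\subsubsection*{Step 1. Construction of pseudo outcomes}
For each $f\in\mathcal F$ and $t<J$, compute $\widehat Y^f_t$ by truncating the sum in $Y^f_t$ at $j=T-1$.

\subsubsection*{Step 2. Importance weights}
For an ordered pair $(f,g)$, let $z=\Delta_f-\Delta_g$ and $z_t=z(A_t,S_t)$. We have $z(\pi_f(s),s)\le0\le z(\pi_g(s),s)$. A state-dependent mixture $\pi_{fg}$ of the two greedy actions therefore satisfies
\begin{equation}\label{eq:balance}
\sum_a\pi_{fg}(a|s)z(a,s)=0\quad\text{for all }s.
\end{equation}
For any policy $\pi$, put $\rho^\pi_{t,l}=\prod_{j=t}^{t+l-1}\pi(A_j|S_j)/b(A_j|S_j)\le k^l$. Weights over a window of limited length are a familiar device; see, e.g., \citet{hu}.

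\subsubsection*{Step 3. Construction of instruments}
For $c\in\mathcal C$, let $\widetilde z_t$ be $z_t$ clipped to $[-c,c]$, and define
\[
x_t=\gamma^t\widetilde z_t/c,\qquad
\Lambda^\pm_t=\prod_{j<t}(1\pm\lambda x_j-\lambda^2|x_j|)\in(0,e^H].
\]
These products are modelled on the exponential supermartingales of \citet{freedman}. For each $c\in\mathcal C$ we use two types of instruments:
\begin{itemize}
\item[(I1)] at $t=0$, $\phi=\sgn(z_0)\mathbb I(|z_0|>c)$;
\item[(I2)] at each $t<J$, $\phi=\rho^{\pi}_{0,t+1}\Lambda^\pm_t$, for both signs and for $\pi\in\{b,\pi_f\}$.
\end{itemize}
Each $\phi$ is a function of $(\mathcal H_t,A_t)$, and $\E(\phi|\mathcal H_t)$ can be computed from $b$. Define
\begin{equation}\label{eq:psi}
\psi=\phi\,\rho^{\pi_{fg}}_{t+1,m}-\E(\phi|\mathcal H_t)\,\rho^{\pi_{fg}}_{t,m}.
\end{equation}
Let $\Psi_{fg}$ consist of all these pairs $(t,\psi)$ and one additional pair,
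\begin{equation}\label{eq:extra}
t=0,\qquad\psi=\rho^{\pi_f}_{0,m}-\rho^{\pi_{fg}}_{0,m}.
\end{equation}

\subsubsection*{Step 4. Policy selection}
With $\mathbb P_N$ denoting the average over trajectories, compute
\[
\widehat\tau\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F}\ \max_{(t,\psi)\in\Psi_{fg}}\big|\mathbb P_N(\psi\widehat Y^f_t)\big|
\]
and return $\widehat\pi=\pi_{\widehat\tau}$.

\section{Theoretical findings}\label{sec:theory}
Theorem \ref{thm:bias} analyses the population estimating equations, and Theorem \ref{thm:upper} converts that analysis into a sample size. Theorem \ref{thm:lower} is the matching lower bound. The letters $C$ and $H_0$ denote absolute constants.

\subsection{Bias analysis}
Define
\[
\eta=\frac{\varepsilon}{6Jk\kappa e^H},\qquad\chi=\lambda\gamma^mH=64\gamma^{2m}H\log(2\kappa).
\]

\begin{thm}\label{thm:bias}
Assume (A1)--(A3) and $\lambda\le1/12$.
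\begin{itemize}
\item[(i)] $\E(\psi Y^\opt_t)=0$ for all $f,g\in\mathcal F$ and $(t,\psi)\in\Psi_{fg}$.
\item[(ii)] Let $g=\tau^\opt$, and suppose that $|\E(\psi Y^f_t)|\le\eta$ for all $(t,\psi)\in\Psi_{fg}$. Then
\[
\Reg(\pi_f)\le\max\{\varepsilon,\ 192\chi\,\mathbb I(\chi>1/48)\}.
\]
\end{itemize}
\end{thm}

There are two regimes. For small $m$, the bias is at most that of $2m$-step importance sampling, up to a factor of order $\log\kappa$. Once $\chi\le1/48$ there is no bias, and $m$ need not grow as $\varepsilon$ decreases. No margin condition or smoothness is used.

\subsection{The cost of the horizon}
Both regimes can be expressed through
\[
D=\frac{H}{\max(\varepsilon,1)},\qquad m^*=\frac H2\log(D\log\kappa).
\]

\begin{thm}\label{thm:upper}
Assume (A1)--(A3) and $\kappa\le e^D$. Take $m=\lceil H\log\{2^{11}\sqrt{D\log(2\kappa)}\}\rceil$ and $0<p<1$. If
\[
N\ge\frac{k^{m^*+CH}}{\varepsilon^2}\log\frac{2MH}{\varepsilon p},\qquad
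T\ge m+J+H\log\frac{16e^HH^2}{\eta},
\]
then $\Reg(\widehat\pi)\le\varepsilon$ with probability at least $1-p$. In particular,
\[
n_\tau(\varepsilon)\le\varepsilon^{-2}k^{m^*+CH}\log^2(2H/\varepsilon)\log M.
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $H\ge H_0$ and $H^5\le\kappa\le e^D$. Then
\[
n_\tau(\varepsilon)\ge\varepsilon^{-2}k^{m^*-CH\log\log\log H}.
\]
The bound holds for every division of the sample into $N$ and $T$. It holds with two actions, $M=2$, known deterministic rewards and a geometrically ergodic behaviour chain. It remains valid if the analyst also receives a function $\widehat Q$ with $\|\widehat Q-Q^\opt\|_\infty\le\varepsilon\sqrt{D\log\kappa}$.
\end{thm}

For fixed $M$ and $e^{-H}\le\varepsilon\le1$, the two theorems give
\[
\log_k\{\varepsilon^2n_\tau(\varepsilon)\}=\frac H2\big\{\log H+\log\log\kappa+O(\log\log\log H)\big\},
\]
uniformly over $k\ge2$ and $H^5\le\kappa\le e^H$. The remainder is of smaller order than both explicit terms.

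The last statement of Theorem \ref{thm:lower} concerns the efficiency enhancement sought by \citet{shi}. In the worst case, an initial Q-estimator does not make it cheaper to reach a regret smaller than its own error by the factor $\sqrt{H\log\kappa}$. Enhancement at polynomial sample sizes must therefore draw on further information, such as the smoothness and the consistent density ratio that they assume.

\begin{coro}\label{cor}
Fix $M\ge2$, $\alpha<1$ and $r\ge5$. Let $\varepsilon=H^\alpha$ and $\kappa=H^r$. As $H\to\infty$,
\[
n_Q(\varepsilon)\le(kH)^{O(1)},\qquad
\frac{\log_kn_\tau(\varepsilon)}{H\log H}\to\frac{\min(1-\alpha,1)}2,\qquad
\frac{\log_kn_\pi(\varepsilon)}{H\log H}\to1-\alpha.
\]
\end{coro}

The polynomial bound is due to \citet{xie}, and we include a short proof for completeness. For $0\le\alpha<1$, the corollary says that $n_\tau=n_\pi^{1/2+o(1)}$. For $\alpha<0$, the leading exponent of A-learning stops growing while that of policy search continues to grow.

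\section{Discussion}\label{sec:disc}
\subsection{Scope of the lower bound}
In the hard problems, the baseline value depends on the covariates through an arbitrary unknown function. This is the situation that A-learning is intended to tolerate. The state space need only be polynomial in the sample size, so it can be coded by $O\{\log(NT)\}$ binary covariates. The result is nevertheless a worst-case statement for long horizons, and $H_0$ has not been optimized. It does not conflict with the fixed-dimension, fixed-$\gamma$ asymptotics of \citet{shi}.

\subsection{Remaining gaps}
The two exponents differ by $O(H\log\log\log H)$. The factors $\log M$ and $\log^2(2H/\varepsilon)$ appear only in the upper bound. We have not determined the exponent for $\kappa<H^5$. Finally, the procedure enumerates pairs of candidates, so its guarantee is statistical and not computational.

\appendix
\section{Proofs}\label{sec:proofs}
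\subsection{Proof of Theorem \ref{thm:bias}}
Multiplication by $\rho^\pi_{t,m}$ replaces $b$ by $\pi$ at times $t,\ldots,t+m-1$. By \eqref{eq:murphy}, each of the two terms of \eqref{eq:psi}, multiplied by $Y^\opt_t$, has expectation $\E\{\phi V^\opt(S_t)\}$. Each term of \eqref{eq:extra} likewise gives $\E V^\opt(S_0)$. This proves (i).

For (ii), let $z=\Delta_f-\Delta_\opt$ and $Z_t=Y^f_t-Y^\opt_t=\sum_{j\ge t}\gamma^{j-t}z_j$. By (i) and the hypothesis,
\[
|\E(\psi Z_t)|\le\eta\quad\text{for all }(t,\psi)\in\Psi_{fg}.
\]
Define
\[
W(s)=\E^b_sZ_0,\qquad\Omega=\sup_{\nu\in\mathcal N}\Big|\int W\,d\nu\Big|\le H^2,\qquad
\widetilde W(s)=\gamma^m\E^{\pi_{fg}}_sW(S_m).
\]
The condition $\lambda\le1/12$ gives $\gamma^m\le1/768$, so $m\ge1$. By (A2), $\|\widetilde W\|_\infty\le\gamma^m\Omega$. Let $c$ be the smallest element of $\mathcal C$ with $c\ge4\gamma^m\Omega$. It exists because $4\gamma^m\Omega\le H^2$. Then
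\begin{equation}\label{eq:c}
\|\widetilde W\|_\infty\le\gamma^m\Omega\le c/4,\qquad\text{and either }c=\varepsilon\text{ or }c<8\gamma^m\Omega.
\end{equation}
We use only the instruments at this scale. Steps 1 and 2 derive an inequality for sums of $z_t$. Step 3 uses it to bound $c$, and Step 4 shows that $\Reg(\pi_f)\le c$.

\subsubsection*{Step 1. The clipping error}
By \eqref{eq:balance},
\[
\E(\rho^{\pi_{fg}}_{t,m}Z_t|\mathcal H_t)=\widetilde W(S_t),\qquad
\E(\rho^{\pi_{fg}}_{t+1,m}Z_t|\mathcal H_{t+1})=z_t+\gamma\widetilde W(S_{t+1}).
\]
Every instrument therefore satisfies
\begin{equation}\label{eq:key}
\big|\E\big[\phi\{z_t+\gamma\widetilde W(S_{t+1})-\widetilde W(S_t)\}\big]\big|\le\eta.
\end{equation}
For (I1), this and \eqref{eq:c} give
\[
\E\{|z_0|\mathbb I(|z_0|>c)\}\le\eta+\frac c2\Pr(|z_0|>c)\le\eta+\frac12\E\{|z_0|\mathbb I(|z_0|>c)\}.
\]
Hence $\E|z_0-\widetilde z_0|\le2\eta$. For every policy $\pi$, every $\nu\in\mathcal N$ and every $t$, it follows that
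\begin{equation}\label{eq:clip}
\E^\pi_\nu|z_t-\widetilde z_t|\le2k\kappa\eta,\qquad
\E^\pi_\nu\sum_{t\ge0}\gamma^t|z_t-\widetilde z_t|\le2Hk\kappa\eta\le c/4.
\end{equation}

\subsubsection*{Step 2. A change of initial law}
Fix $\pi\in\{b,\pi_f\}$, and let $v_t=\gamma^t\widetilde W(S_t)/c\in[-1/4,1/4]$. Multiply \eqref{eq:key} for (I2) by $\gamma^t/c$. Using \eqref{eq:clip} and $c\ge\varepsilon$, we obtain
\begin{equation}\label{eq:mart}
\big|\E^\pi_\mu\{\Lambda^\pm_t(x_t+v_{t+1}-v_t)\}\big|\le\frac{\eta+2e^Hk\kappa\eta}{c}\le\frac1{2J},\qquad t<J.
\end{equation}
Set $F_t=\Lambda^\pm_t(1\pm\lambda v_t)$. Expanding the product gives
\[
F_{t+1}-F_t=\pm\lambda\Lambda^\pm_t(x_t+v_{t+1}-v_t)+\lambda^2\Lambda^\pm_t\{x_tv_{t+1}-|x_t|(1\pm\lambda v_{t+1})\}.
\]
The last term is nonpositive, because $|v_{t+1}|\le1/4\le1\pm\lambda v_{t+1}$. Summing and using \eqref{eq:mart} gives $\E^\pi_\mu F_J\le1+\lambda/4+\lambda/2$. Therefore $\E^\pi_\mu\Lambda^\pm_J\le2$.

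For $\nu\in\mathcal N$, Jensen's inequality now yields
\[
\E^\pi_\nu\log\Lambda^\pm_J\le\log\E^\pi_\nu\Lambda^\pm_J\le\log(2\kappa).
\]
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we also have $\log\Lambda^\pm_J\ge\sum_{t<J}(\pm\lambda x_t-3\lambda^2|x_t|)$. Using both signs,
\[
\Big|\E^\pi_\nu\sum_{t<J}\gamma^t\widetilde z_t\Big|\le\frac{c\log(2\kappa)}\lambda+3\lambda\,\E^\pi_\nu\sum_{t<J}\gamma^t|\widetilde z_t|.
\]
Apply this inequality to the law of $S_{iJ}$, which belongs to $\mathcal N$. Multiply by $\gamma^{iJ}$ and sum over $i\ge0$. Since $\sum_i\gamma^{iJ}\le(1-e^{-1})^{-1}<2$, the definition of $\lambda$ gives
\begin{equation}\label{eq:main}
\Big|\E^\pi_\nu\sum_{t\ge0}\gamma^t\widetilde z_t\Big|\le\frac{c\gamma^{-m}}{32}+3\lambda\,\E^\pi_\nu\sum_{t\ge0}\gamma^t|\widetilde z_t|,\qquad\nu\in\mathcal N,\ \pi\in\{b,\pi_f\}.
\end{equation}

\subsubsection*{Step 3. The size of $c$}
Suppose that $c\ne\varepsilon$, so that $0<c<8\gamma^m\Omega$. Let $\Sigma=\sup_{\nu\in\mathcal N}\E^b_\nu\sum_t\gamma^t|\widetilde z_t|$. By \eqref{eq:clip} and \eqref{eq:main} with $\pi=b$,
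\[
\Omega\le\frac c4+\frac{c\gamma^{-m}}{32}+3\lambda\Sigma\le\frac\Omega2+3\lambda\Sigma.
\]
Thus $\Omega\le6\lambda\Sigma$. We bound $\Sigma$ in two ways.

First, $\Sigma\le Hc<8H\gamma^m\Omega$. This gives $\Omega<48\chi\Omega$, and so $\chi>1/48$.

Second, $|\widetilde z|\le\Delta_f+\Delta_\opt=z+2\Delta_\opt$. By \eqref{eq:murphy}, $\Sigma\le\Omega+2H$. Since $6\lambda\le1/2$, this gives $\Omega\le24\lambda H$, and so $c<192\chi$.

In all cases, therefore, $c\le\max\{\varepsilon,192\chi\,\mathbb I(\chi>1/48)\}$.

\subsubsection*{Step 4. The regret}
Under $\pi_f$ we have $z_t=-\Delta_\opt(A_t,S_t)\le0$. By \eqref{eq:murphy}, $\Reg(\pi_f)=\E^{\pi_f}_\mu\sum_t\gamma^t|z_t|$. For the pair \eqref{eq:extra},
\[
\E(\psi Z_0)=-\E^{\pi_f}_\mu\sum_{t<m}\gamma^t|z_t|+\gamma^m\E^{\pi_f}_\mu W(S_m)-\E\widetilde W(S_0).
\]
The first $m$ steps thus contribute at most $2\gamma^m\Omega+\eta\le3c/4$ to the regret.

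For the remaining steps, apply \eqref{eq:main} with $\pi=\pi_f$ and with $\nu$ the law of $S_m$ under $\pi_f$. As $\widetilde z_t\le0$ and $3\lambda\le1/4$, we obtain $\E^{\pi_f}_\nu\sum_t\gamma^t|\widetilde z_t|\le c\gamma^{-m}/24$. By \eqref{eq:clip}, these steps contribute at most $\gamma^m(c\gamma^{-m}/24+c/4)\le c/4$. Hence $\Reg(\pi_f)\le c$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
We have $\gamma^m\le e^{-m/H}$ and $\log(2\kappa)\le2D$. The choice of $m$ therefore gives
\[
\lambda\le\sqrt2/32<1/12,\qquad\chi\le2^{-16}\max(\varepsilon,1),\qquad m\le m^*+CH.
\]
If $\varepsilon\le1$, then $\chi\le1/48$. If $\varepsilon>1$, then $192\chi\le\varepsilon$. In both cases the bound in Theorem \ref{thm:bias}(ii) equals $\varepsilon$.

Every instrument satisfies $|\phi|\le e^Hk^J$ and $\E|\phi|\le e^H$. The importance weights have conditional mean one, so every $\psi$ satisfies
\[
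|\psi|\le2e^Hk^{m+J},\qquad\E|\psi|\le2e^H.
\]
Thus $\psi\widehat Y^f_t$ is bounded by $4e^HH^2k^{m+J}$, and its second moment is at most $16e^{2H}H^4k^{m+J}$. There are at most $M^2|\mathcal C|(4J+2)$ such statistics, and $\eta\le1$. By Bernstein's inequality, with probability at least $1-p$ all their averages lie within $\eta/4$ of their means, provided that
\[
N\ge Ce^{2H}H^4k^{m+J}\eta^{-2}\log\{2M^2|\mathcal C|(4J+2)/p\}.
\]
Since $\kappa\le e^H$ and $k\ge2$, this follows from the stated condition on $N$.

Replacing $\widehat Y^f_t$ by $Y^f_t$ changes each mean by at most $4e^HH^2\gamma^{T-J}\le\eta/4$. On the above event, each average is therefore within $\eta/2$ of $\E(\psi Y^f_t)$.

By Theorem \ref{thm:bias}(i), the selection criterion is at most $\eta/2$ at $\tau^\opt$. It is then at most $\eta/2$ at the minimizer $\widehat\tau$. Consequently $\widehat\tau$ satisfies the hypothesis of Theorem \ref{thm:bias}(ii), and $\Reg(\widehat\pi)\le\varepsilon$.

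Finally, the required $T$ is $O\{H^2+H\log(kH/\varepsilon)\}$. Taking $p=1/3$ and enlarging $C$ gives the bound on $n_\tau$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lb}
We replace the stack in Example \ref{ex} by a random walk whose drift has a hidden sign. Steps 1--4 construct and analyse an MDP in which this sign is a coordinate of the state. Step 5 encodes the sign so that the analyst cannot read it.

Set
\[
L=\Big\lfloor\frac D{\log\log H}\Big\rfloor,\qquad\beta=\sqrt{\frac{\log\kappa}{200D}},\qquad B=\lceil\beta L+2\sqrt L\rceil,
\]
\[
\delta=13\varepsilon,\qquad u=\frac1{2(1-\gamma^2)}\ge\frac H4.
\]
We have $5\log H\le\log\kappa\le D\le\min(H,H/\varepsilon)$. For $H\ge H_0$ it follows that
\begin{equation}\label{eq:par}
4\le L\le\frac H{\log\log H},\qquad\beta\le\frac1{14},\qquad1\le\beta^2L\le\frac{\log\kappa}{200},\qquad\delta\le\frac u{4L}.
\end{equation}

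\subsubsection*{Step 1. A walk with a hidden sign}
A \emph{node} is an integer triple $v=(i,y,\xi)$ with $0\le i\le L$, $|y|\le2B$ and $|\xi|\le1$. Its coordinates are the number of steps taken, the position and the last step. A node is \emph{terminal} if $i=L$ or $y\in\{0,\pm2B\}$. Given a sign $\sigma\in\{-1,1\}$, a step from a nonterminal node leads to
\[
v'=(i+1,y+\xi',\xi'),\qquad\Pr(\xi'=\pm1)=(1\pm\beta\sigma)/2.
\]
Let $\beta'=\operatorname{artanh}\beta\le2\beta$. Let $p_y(\sigma)\propto e^{\beta'\sigma y}$ be a law on signs, with mean $\bar\sigma(y)=\tanh(\beta'y)$. The step probability equals $e^{\beta'\sigma\xi'}/(2\cosh\beta')$, so Bayes' rule gives
\begin{equation}\label{eq:bayes}
\text{if }\sigma\sim p_y,\text{ then }\sigma\sim p_{y+\xi'}\text{ conditionally on }\xi'.
\end{equation}
Define the innovation $\iota(v)=\xi-\beta\bar\sigma(y-\xi)$ if $\xi\ne0$, and $\iota(v)=0$ otherwise. Then $|\iota|\le2$ and $\E\{\iota(v')|v,\sigma\}=\beta\{\sigma-\bar\sigma(y)\}$.

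Set $h(v,\sigma)=0$ at terminal nodes. At the other nodes, define recursively
\begin{equation}\label{eq:h}
h(v,\sigma)=(1-1/L)\,\E\{\iota(v')+h(v',\sigma)|v,\sigma\}.
\end{equation}
Equivalently, if $y_t$ is the position after $t$ steps and $\zeta$ is the time of reaching a terminal node, then
\begin{equation}\label{eq:hsum}
h(v,\sigma)=\beta\,\E\Big[\sum_{t<\zeta}(1-1/L)^{t+1}\{\sigma-\bar\sigma(y_t)\}\,\Big|\,v,\sigma\Big].
\end{equation}
Hence $|h|\le2\beta L$. Both $\iota$ and $h$ are odd under the reflection $(y,\xi,\sigma)\mapsto(-y,-\xi,-\sigma)$. Backward induction on $i$, using \eqref{eq:bayes} and \eqref{eq:h}, gives
\begin{equation}\label{eq:zero}
\sum_\sigma p_y(\sigma)h(v,\sigma)=0\quad\text{for every node }v.
\end{equation}

Now let $v_\sigma=(0,-\sigma B,0)$. This is a node at which $p_y$ favours the sign opposite to $\sigma$. By symmetry, $h(v_\sigma,\sigma)=\sigma h_0$ for some $h_0$.

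To bound $h_0$, take $\sigma=1$. Then $y_t+B-\beta t$ is a martingale whose increments have variance at most one. By Kolmogorov's inequality, with probability at least $3/4$ it stays in $(-2\sqrt L,2\sqrt L)$ up to time $L$. On this event $-2B<y_t<0$ throughout, so $\zeta=L$ and each summand of \eqref{eq:hsum} is at least $1/4$. The summands are always nonnegative. Thus
\[
3\beta L/16\le h_0\le2\beta L\le H.
\]
Let $m$ be the largest integer with $\gamma^mh_0\ge4$. Since $H-1\le1/\log(1/\gamma)\le H$, for $H\ge H_0$ we have
\begin{equation}\label{eq:m}
H\le m\le H\log H,\qquad m\ge m^*-CH\log\log\log H.
\end{equation}
Put $\Gamma=\delta\gamma^mh_0$. Then $4\delta\le\Gamma\le8\delta\le u/2$.

\subsubsection*{Step 2. The MDP and its contrast}
The MDP is indexed by $\theta\in\{-1,1\}$ and has actions $0$ and $1$. Its states are $\sG$, $\sB$, $\star$ and the triples $(j,v,\sigma)$ with age $1\le j\le m$. The reward is $1$ at $\sG$, $0$ at $\sB$ and $1/2$ elsewhere. We use three laws on states.
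\begin{itemize}
\item For $|x|\le u$, $\Lot(x)$ gives $\sG$ with probability $(1+x/u)/2$ and $\sB$ otherwise.
\item For $|x|\le1$, $\Start(x)$ gives $(1,v_\sigma,\sigma)$ with probability $(1+\sigma x)/2$, for $\sigma=\pm1$.
\item The \emph{entry law} gives $\star$ with probability $1/2$. Otherwise it draws $(j,v)$ uniformly and then $\sigma\sim p_y$.
\end{itemize}
The transitions are as follows.
\begin{enumerate}
\item At $\sG$ or $\sB$, either action keeps the state with probability $\gamma$. Otherwise the next state follows the entry law.
\item At $\star$, action $a$ leads to $\frac12\Start(2a-1)+\frac12\Lot(-\Gamma)$.
\item At $(j,v,\sigma)$ with $j<m$, action $1$ leads to $(j+1,v,\sigma)$. Action $0$ leads to $\sB$ with probability $d(v)$, where $d(v)=1$ at terminal nodes and $d(v)=1/L$ elsewhere. Otherwise it takes one step of the walk and leads to $(j+1,v',\sigma)$.
\item At $(m,v,\sigma)$, either action leads to
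\[
\tfrac12\Lot\{2\theta\delta h(v,\sigma)\}+\tfrac12\Start\{2\iota(v)/(\gamma^mh_0)\}.
\]
\end{enumerate}
These laws are well defined by \eqref{eq:par} and the choice of $m$. Only the lottery in rule 4 depends on $\theta$.

We claim that $V^\opt=H/2+U$, where
\[
U(\sG)=u,\quad U(\sB)=-u,\quad U(\star)=0,\quad U(j,v,\sigma)=\theta\delta\gamma^{m+1-j}\{\iota(v)+h(v,\sigma)\}.
\]
The mean of $U$ is $x$ under $\Lot(x)$ and $\theta\Gamma x$ under $\Start(x)$. It is zero under the entry law, by reflection. Let $U_a(s)$ be the reward at $s$, minus $1/2$, plus $\gamma$ times the mean of $U$ after action $a$. We must check that $U=\max(U_0,U_1)$.

At $\sG$ and $\sB$, both actions give $\pm(1/2+\gamma^2u)=\pm u$. At $\star$, we have $U_a=\gamma\Gamma\{\theta(2a-1)-1\}/2$, whose maximum is zero. At age $m$, both actions give $\gamma\theta\delta(h+\iota)=U$. At age $j<m$, we have $U_1=U$, while \eqref{eq:h} gives
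\[
U_0=-\gamma u\,d(v)+\theta\delta\gamma^{m+1-j}h(v,\sigma).
\]
Hence
\begin{equation}\label{eq:contrast}
U_1-U_0=\gamma u\,d(v)+\theta\delta\gamma^{m+1-j}\iota(v)\ge\gamma(u/L-2\delta)>0.
\end{equation}
This proves the claim, and $Q^\opt(a,\cdot)=H/2+U_a$.

With $a_0=0$, the contrast $\tau^\opt(1,\cdot)$ equals $\theta\gamma\Gamma$ at $\star$. It is given by \eqref{eq:contrast} at ages $j<m$, and it vanishes elsewhere. \emph{It does not depend on $\sigma$.} Let $\mathcal F$ consist of the two contrasts for $\theta=\pm1$.

Let $\widehat Q$ be the average of the two Q-functions. It depends on neither $\theta$ nor $\sigma$. For $H\ge H_0$,
\[
\|\widehat Q-Q^\opt\|_\infty\le\delta(4+2\beta L)\le\varepsilon\sqrt{D\log\kappa}.
\]
The same $\widehat Q$ serves all the problems below, so providing it gives no information about them.

\subsubsection*{Step 3. Coverage and regret}
Let $b(1|\star)=1/2$, and let $b(1|s)=1/k$ at all other states. The behaviour chain is irreducible and aperiodic. Let $\mu$ be its stationary law.

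A \emph{run} starts when a triple is drawn from the entry law or from $\Start$, and lasts while its age increases. It ends no later than its $(L+1)$th use of action $0$, so its mean duration is at most $2(L+1)$. It is immediately followed by another run with conditional probability at most $1/2$. An excursion outside $\{\sG,\sB\}$ thus has mean length at most $1+4(L+1)\le H$. A sojourn in $\{\sG,\sB\}$ has mean length $H$. Therefore $\mu\{\sG,\sB\}\ge1/2$, and rules 1 and 2 give
\[
\mu(\star)\ge\frac1{4H},\qquad\min\{\mu(\sG),\mu(\sB)\}\ge\frac1{32H}.
\]
There are at most $30H^3\log H$ pairs $(j,v)$. By \eqref{eq:par}, $B\beta\le4\beta^2L$, and so
\[
p_y(\sigma)\ge\tfrac12e^{-4B\beta'}\ge\tfrac12e^{-32\beta^2L}\ge\tfrac12\kappa^{-1/6}.
\]
Counting only arrivals through the entry law gives
\[
\mu(j,v,\sigma)\ge\frac{\kappa^{-1/6}}{240H^4\log H}\ge\frac1\kappa,
\]
because $\kappa\ge H^5$. Every state has stationary mass at least $1/\kappa$, so (A2) holds.

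Suppose a policy takes the suboptimal action at $\star$ with probability at least $1/2$. The process starts in $\{\sG,\sB\}$ with probability at least $1/2$. The mean discount at its first exit is $\gamma/(1+\gamma)\ge1/3$, and that exit leads to $\star$ with probability $1/2$. By \eqref{eq:murphy}, the regret is at least
\begin{equation}\label{eq:reg}
\frac12\cdot\frac13\cdot\frac12\cdot\frac{\gamma\Gamma}2\ge\frac\Gamma{48}>\varepsilon.
\end{equation}
A policy with regret at most $\varepsilon$ therefore identifies $\theta$.

\subsubsection*{Step 4. Information about $\theta$}
Call a run \emph{planted} if it began from $\Start$, and a \emph{decoy} if it began from the entry law. Append this mark to the state, and start the marked chain in stationarity. Consider an observer who sees everything except the signs $\sigma$ of decoys.

The stationary law of the marked chain does not depend on $\theta$. Indeed, after $\sG$ and $\sB$ are merged, the transition matrix is free of $\theta$ and invariant under reflection. Since $h$ is odd, the stationary flow from age $m$ is split equally between $\sG$ and $\sB$ for both values of $\theta$. All other flows into these two states are free of $\theta$.

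Given the observer's history, the sign of a decoy at position $y$ has law $p_y$. This holds at entry by construction. It is preserved by \eqref{eq:bayes}, because the actions and the moves to $\sB$ in rule 3 do not depend on $\sigma$. It also holds at time zero, as one sees by conditioning on the earlier part of the run.

The observed process is thus a Markov chain. By \eqref{eq:zero}, its transition law at a decoy of age $m$ does not depend on $\theta$. The two hypotheses differ only at planted states of age $m$.

At such a state, put $x=2\delta h(v,\sigma)/u$. By \eqref{eq:par}, $|x|\le\min(1/2,2\delta)$. The Kullback--Leibler divergence between the two transition laws is
\[
\frac x2\log\frac{1+x}{1-x}\le2x^2\le8\delta^2.
\]
A planted run reaches age $m$ only if at least $m-1-L$ of its first $m-1$ actions equal $1$. The stationary probability of being at a planted state of age $m$ is hence at most
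\[
P_*=\binom{m-1}{L}k^{-(m-1-L)}\le\Big(\frac{eH\log H}L\Big)^Lk^{-(m-1-L)}\le k^{-m+CH}.
\]
For the last inequality, note that $L\log(eH\log H/L)$ increases with $L$ in the range \eqref{eq:par}. It is at most $2H$ at $L=H/\log\log H$.

By the chain rule, the divergence between the observer's two data laws is at most $8NT\delta^2P_*$. Suppose that
\begin{equation}\label{eq:small}
NT\le(400\delta^2P_*)^{-1}.
\end{equation}
Pinsker's inequality then bounds their total variation distance by $1/10$.

\subsubsection*{Step 5. Encoding the sign}
We use the random encoding device of \citet{sekhari} and \citet{foster}. Replace the two states $(j,v,\pm1)$ by $2K$ states $(j,v,w)$, $1\le w\le2K$. For each label $(j,v)$, assign the sign $+1$ to $K$ indices and $-1$ to the other $K$. A transition to $(j,v,\sigma)$ now chooses uniformly among the indices with sign $\sigma$.

Every assignment yields a fully observed MDP. Its value functions and the ratios $q/\mu$ are inherited from Steps 2 and 3, and so is \eqref{eq:reg}. The state space, the rewards, $b$, $\mathcal F$ and $\widehat Q$ do not depend on the assignment or on $\theta$. In particular, (A1)--(A3) hold with $M=2$.

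Draw the assignments uniformly and independently across labels. Condition on the sequence of labels, signs and actions in the data, which contain $n'=N(T+1)$ states. The probability that some triple $(j,v,w)$ appears twice is at most $n'^2/(2K)$.

For each label, the joint law of the indices is invariant under permutations of $\{1,\ldots,2K\}$. Given that no triple repeats, the indices of each label therefore form a uniform sequence of distinct values, independently across labels and whatever the signs are.

Take $K=10n'^2$. Under each $\theta$, the law of the data is then within $1/20$ in total variation of a law that the observer of Step 4 can simulate without knowing $\theta$. Under \eqref{eq:small}, the two data laws, averaged over assignments, are at distance at most $1/5$.

Every test of $\theta$ thus has average error at least $2/5$. By \eqref{eq:reg}, every procedure has regret greater than $\varepsilon$ with probability at least $2/5$, for some $\theta$ and some assignment. It follows that
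\[
n_\tau(\varepsilon)>(400\delta^2P_*)^{-1}\ge\varepsilon^{-2}k^{m-CH}.
\]
Together with \eqref{eq:m}, this proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor}}
For $n_\tau$, we have $D=H^{\min(1-\alpha,1)}$ and $\log\kappa=r\log H$. The claim follows from Theorems \ref{thm:upper} and \ref{thm:lower}.

\subsubsection*{Policy models}
For the upper bound, take $T=m=\lceil H\log(4H/\varepsilon)\rceil$. Estimate the value of each listed policy $\pi$ by $\mathbb P_N(\rho^\pi_{0,m}\sum_{t<m}\gamma^tR_t)$. The bias is at most $\varepsilon/4$. Each summand is at most $Hk^m$ and has second moment at most $H^2k^m$. By Bernstein's inequality, choosing the largest estimate succeeds once $N\ge CH^2k^m\varepsilon^{-2}\log M$.

For the lower bound, simplify the construction in Section \ref{sec:lb}. Use a single node, at which
\[
d=1,\qquad\iota=0,\qquad h(\sigma)=\sigma,\qquad p(\sigma)=1/2.
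\]
Set $h_0=1$, $\delta=u/4$ and $\Gamma=\delta\gamma^m$, where $m$ is the largest integer with $\Gamma\ge52\varepsilon$. Then $m=\{1-\alpha+o(1)\}H\log H$.

The formula for $U$ in Step 2 remains valid, because action $0$ now gives $U_0=-\gamma u<U$ at ages $j<m$. The contrast depends on $\sigma$, but an optimal policy depends only on $\theta$. A list of two policies therefore suffices.

Step 3 applies with $L=0$ in the bound on run lengths. Each state $(j,\sigma)$ has stationary mass at least $1/(8Hm)$, so (A2) holds for large $H$, and \eqref{eq:reg} is unchanged. Equation \eqref{eq:zero} still holds. Step 4 then applies with $P_*=k^{-(m-1)}$ and a divergence of at most $1/2$ per transition. Step 5 gives $n_\pi\ge k^{m-1}/25$.

\subsubsection*{Q-models}
Take $T=1$, and discard candidates with values outside $[0,H]$. Let $\eta=\varepsilon/(4H^2k\kappa)$. For each pair $(f,g)$ and each multiple $c$ of $\eta$ in $[0,2H]$, consider the statistic
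\[
\big[\sgn(f-g)\,\mathbb I(|f-g|>c)\big](A_0,S_0)\,\Big\{f(A_0,S_0)-R_0-\gamma\max_af(a,S_1)\Big\}.
\]
Its mean is zero when $f=Q^\opt$. Select the $f$ whose largest absolute sample average is smallest. Let $N\ge CH^2\eta^{-2}\log(MH/\eta)$. By Hoeffding's inequality, with probability at least $2/3$ all the means for the selected $f$ are at most $\eta$ in absolute value.

On this event, put $z=f-Q^\opt$ and $\Omega=\sup_{\nu\in\mathcal N}\int\max_a|z(a,s)|\,\nu(ds)$. Take $g=Q^\opt$ and a grid point $c\in[\gamma\Omega,\gamma\Omega+\eta]$. By (A2), the term in braces has conditional mean within $\gamma\Omega$ of $z(A_0,S_0)$. Hence $\E\{|z(A_0,S_0)|-c\}_+\le\eta$, and
\[
\Omega\le c+k\kappa\eta\le\gamma\Omega+2k\kappa\eta.
\]
Finally, $\Delta_\opt(\pi_f(s),s)\le2\max_a|z(a,s)|$. By \eqref{eq:murphy}, the regret is at most $2H\Omega\le4H^2k\kappa\eta=\varepsilon$. \qed

\end{document}
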